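# Continuous-time MPC and the viability kernel in polylogarithmic time for a fixed linear plant with polytopic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed continuous-time linear system with rational data, positive definite quadratic stage cost, and state and input constraints given by a bounded polytope with the origin in its interior. We show that the finite-horizon optimal control problem can be solved up to an error $\varepsilon$, in the cost and in the constraints at all times, with a number of bit operations polynomial in the horizon, the input length and $\log(1/\varepsilon)$. The degree of the polynomial is proportional to the state dimension. Nothing is assumed about the order or independence of the constraints, or about the number of junctions. For stabilisable systems, membership in the viability kernel can then be decided up to a relative error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Moreover, Model Predictive Control (MPC) without terminal conditions can be made recursively feasible and asymptotically stable on $1-\varepsilon$ times the kernel with polylogarithmic effort per step. In contrast, a linear input parametrisation fixed in advance may need order $\varepsilon^{-1/2}$ variables.

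## I. Introduction

MPC without stabilising terminal costs or constraints can cover almost the whole viability kernel $\mathcal A$ of a linear system. Given stabilisability, compact convex constraints and positive definite quadratic cost, each compact subset of the interior of $\mathcal A$ lies in the basin of attraction once the horizon is long enough. This was shown in discrete time in [2], and in continuous time by Esterhuizen, Worthmann and Streif [1].

The continuous-time result presupposes that an infinite-dimensional Optimal Control Problem (OCP) is solved in every step. The authors of [1] point out that even admissibility is hard to ensure algorithmically, and ask for a reduction to finitely many inequalities. The difficulty is greatest near the boundary, since a state in $(1-\varepsilon)\mathcal A$ may tolerate only errors of order $\varepsilon$. We therefore ask how much computation is needed to cover $(1-\varepsilon)\mathcal A$.

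One approach is to fix a time grid or a family of basis functions, see [4]–[6] for OCPs and [7], [8] for viability kernels. Section VI shows that any linear input parametrisation fixed in advance can require a power of $1/\varepsilon$ variables. Another approach treats the junction times between arcs as unknowns, see e.g. [9]. This needs the sequence of arcs, which can be infinite for state constraints of order three [10]. The regularisation in [11] removes such chattering, but comes without a rate in the state-constrained case. For separated continuous linear programs, a special class, there are a simplex method [12] and approximation schemes polynomial in $1/\varepsilon$ [13]. We know of no published bound polynomial in $\log(1/\varepsilon)$ that covers state constraints of arbitrary order.

In this paper we prove such a bound for every fixed linear plant with polytopic constraints and positive definite quadratic cost (Theorem 1). For stabilisable plants we deduce corresponding bounds for the viability kernel (Corollary 1) and for MPC (Theorem 2). These are complexity results: the exponent grows linearly with the state dimension, and we make no claim of practical efficiency.

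The algorithm refines a time mesh wherever some nearly optimal solution has both a large slack and a large multiplier for the same constraint. Two estimates make this work. The first shows that only polylogarithmically many refinements can ever be requested. The second shows that, once none is requested, the mesh is good enough to halve the duality gap. We use several known ideas:

- the Fourier argument of compensated compactness [17];
- weighted bases and comparison with the central path, as in interior-point theory, cp. [18];
- geometrically graded meshes [19];
- the ellipsoid method [20].

Section II introduces the setting, and Section III studies primal-dual pairs with small gap. Section IV contains the algorithm and the main result. Section V treats the viability kernel and the MPC closed loop. An example follows in Section VI and conclusions in Section VII. Two technical proofs are given in the appendix.

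**Notation**: For an interval $I$, $|I|$ is its length and $kI$ is the concentric closed interval of length $k|I|$. For a function $w$, we write $w(I)$ for its integral over the part of $I$ on which it is defined. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the vector of ones is $\mathbf 1$, and $\partial:=\mathrm d/\mathrm dt$. Vector inequalities are componentwise. The positive constants $C,c$ and those in $O(\cdot)$ may change from line to line. They depend only on the plant and, in Section V, on the time shift.

## II. Problem setting

We consider the constrained system

$$\dot x=Ax+Bu,\qquad (x(t),u(t))\in\mathcal E:=\{(x,u):Fx+Gu\le\mathbf 1\},\tag{1}$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $p$ inequalities, and the cost $J_T(x_0,u):=\int_0^T\ell(x,u)\,\mathrm dt$. The *plant* $(A,B,F,G,\ell)$ is fixed throughout.

- **(A1)** The plant has rational coefficients, $\mathcal E$ is bounded, and $\ell$ is a positive definite quadratic form.
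- **(A2)** The pair $(A,B)$ is stabilisable.

Assumption A1 is always in force, whereas A2 is needed only in Section V.

Let $X$ be the projection of $\mathcal E$ onto $\mathbb R^n$. For $T\in(0,\infty]$, let $\mathcal A_T$ be the set of states from which (1) can be satisfied up to time $T$, and put $\mathcal A_0:=X$. The *viability kernel* is $\mathcal A:=\mathcal A_\infty$, and $V_\infty$ denotes the infinite-horizon value function.

An *instance* consists of rational data $x_0\in X$, $T\ge1$, $\varepsilon\in(0,\frac12]$ and an affine function $b:[0,T]\to[\frac12,2]$. We write $V_T^b(x_0)\in[0,\infty]$ for the infimum of $J_T(x_0,u)$ subject to

$$(x(t),u(t))\in b(t)\,\mathcal E\quad\text{for a.e. }t\in[0,T].\tag{2}$$

The usual OCP has $b\equiv1$. The *size* of an instance is

$$L:=T+\log(1/\varepsilon)+\text{(bit length of the instance)}.$$

We work with a primal-dual form of the problem with softened constraints. Introduce a scalar input $y$, a penalty $K>0$, and the slacks

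$$s_0:=y,\qquad s_i:=b+y-(Fx+Gu)_i,\quad i=1,\dots,p.$$

For a multiplier $\lambda=(\lambda_0,\bar\lambda)\in L^2([0,T],\mathbb R^{1+p})$, let $(u,y)$ be the unconstrained minimiser of $\int_0^T(\ell+Ky+\frac12y^2-\lambda\cdot s)\,\mathrm dt$. It is characterised by $y=\mathbf 1\cdot\lambda-K$ and

$$\dot x=Ax+Bu,\quad-\dot\psi=A^\top\psi+\nabla_x\ell+F^\top\bar\lambda,\quad0=B^\top\psi+\nabla_u\ell+G^\top\bar\lambda,\tag{3}$$

with $x(0)=x_0$ and $\psi(T)=0$. Eliminating $u$ and $y$ gives

$$\dot z=\mathsf Az+\mathsf B\lambda,\qquad s=\mathsf Cz+\mathsf D\lambda\tag{4}$$

for $z:=(x,\psi,b,\dot b,K)\in\mathbb R^d$, $d=2n+3$. The matrices in (4) depend only on the plant.

**Definition 1.** A *trajectory* on an interval is a pair $w=(s,\lambda)\in L^2$ satisfying (4) for some state $z$. A *feasible pair* is a trajectory $w\ge0$ on $[0,T]$ whose state has the prescribed boundary data $x_0,\psi(T),b(0),\dot b,K$. Its *gap*, and its *overlap* on an interval $I$, are

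$$\Gamma(w):=\langle s,\lambda\rangle,\qquad\Omega(w;I):=\frac{s(I)\cdot\lambda(I)}{|I|}.$$

The components of $w$ are denoted by $w_j$. The index $j'$ is the partner of $j$, so that $\{w_j,w_{j'}\}=\{s_i,\lambda_i\}$ for some $i$.

We need five elementary properties.

**(P1)** With the prescribed boundary data, $s=q+M\lambda$, where $M$ is self-adjoint, $\|M\|\le C$ and $\langle\lambda,M\lambda\rangle\ge\|\mathbf 1\cdot\lambda\|^2$.

Indeed, $M=\mathcal S\mathcal H^{-1}\mathcal S^*$, where $\mathcal H$ is the Hessian of the cost and $\mathcal S$ is the linear part of $(u,y)\mapsto s$. Positive definiteness of $\ell$ gives $\mathcal S^*\mathcal S\le C\mathcal H$, and the $y$-block gives the lower bound. Thus $\Gamma$ is convex in $\lambda$. Expanding $\langle s-\tilde s,\lambda-\tilde\lambda\rangle\ge0$ shows that feasible pairs $w,\tilde w$ satisfy

$$\langle s,\tilde\lambda\rangle+\langle\tilde s,\lambda\rangle\le\Gamma(w)+\Gamma(\tilde w).\tag{5}$$

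**(P2)** The linear map from $\lambda$ and the boundary data to $(z,u,s)$ has norm at most $e^{CT}$ in the uniform norms. This follows from $\mathcal H\ge cI$ and Gronwall's inequality, since a nonzero $\psi(T)$ amounts to a linear terminal cost. The bound for $z$ also holds with the $L^2$ norm of $\lambda$.

**(P3)** The matrix $\mathsf D-\mathbf 1\mathbf 1^\top$ is positive semidefinite, and its zeroth row and column vanish. Hence some $\lambda^\circ\ge\mathbf 1$ satisfies $\mathsf D\lambda^\circ\ge\mathbf 1$.

**(P4)** If $(z,s,\lambda)e^{\mathrm i\xi t}$ is a complex solution of (4) with real $\xi\ne0$, then $\operatorname{Re}s^*\lambda\ge0$. Indeed, $b=K=0$, and (3) gives $\operatorname{Re}s^*\lambda=|y|^2+2\ell(x,u)$ with $\ell$ extended as a Hermitian form.

**(P5)** By weak duality, every feasible pair satisfies

$$J_T(x_0,u)+K\int_0^Ty\,\mathrm dt\le V_T^b(x_0)+\Gamma(w).\tag{6}$$

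## III. Pairs with small gap

A junction shows up as an interval whose overlap is much larger than the gap. By (P4) and Parseval's identity, the overlap of a periodic trajectory over one period is at most its gap. The next lemma estimates the correction needed to use this observation for an arbitrary trajectory.

Identify $[0,h)$ with the circle $\mathbb R/h\mathbb Z$. For $0<\eta\le h$, let $k_\eta$ be the periodisation of $\eta^{-1}\max\{1-|t|/\eta,0\}$. Its Fourier coefficients lie in $[0,1]$, the zeroth equals one, and $k_h\equiv1/h$. Put

$$[s,\lambda]_\eta:=\int_0^h(k_\eta*s)\cdot\lambda\,\mathrm dt,\qquad[s,\lambda]_0:=\int_0^hs\cdot\lambda\,\mathrm dt,\qquad B_H:=[0,H]\cup[h-H,h].$$

**Lemma 1.** There are $\tau\in(0,1]$ and a finite set $\mathcal F$ of row vectors with the following property. Let $w\ge0$ be a trajectory on $[0,h]$, $h\le\tau$. Let $\gamma>0$ and $\nu\ge0$ satisfy

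$$|f(z(0)-z(h))|\le\gamma\,(|fz(0)|+|fz(h)|+\nu)\qquad\forall f\in\mathcal F.\tag{7}$$

Let $\sigma_j:(0,h]\to(0,\infty)$ be nondecreasing, with $\sigma_j(0+)=0$, $\sigma_j(H)/H$ nonincreasing, and $\sigma_j(H)\ge\max\{w_j(B_H),\nu H\}$.

Then there are at most $C$ numbers $H_a\in(0,h]$ and a smooth function $v$ on $(0,h)$ with

$$|v_j(t)|+t|\dot v_j(t)|\le C\gamma\sum_a\frac{\sigma_j(H_a)}{H_a}1_{(0,H_a]}(t),\tag{8}$$

such that $(\tilde s,\tilde\lambda):=w-v$ satisfies

$$[\tilde s,\tilde\lambda]_\eta\le[\tilde s,\tilde\lambda]_0\qquad\forall\eta\in(0,h].\tag{9}$$

The proof is in Appendix A. The first consequence is that the overlap is large only near a few points.

**Proposition 1.** Let $w$ be a feasible pair with $\Gamma(w)\le g$. Suppose that $\Lambda\ge1$ bounds $g>0$, $\sup|z|$ and $\|w\|_{L^1}$. Then there are at most $CT\log^d(2\Lambda^2/g)$ *break points* such that $\Omega(w;I)\le12g$ for every interval $I\subseteq[0,T]$ containing none of them.

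*Proof.* Put $\nu:=g/(2\Lambda)$. First consider a subinterval, translated to $[0,h]$ with $h\le\tau$, on which (7) holds for a small $\gamma$ to be chosen. Define

$$\Phi:=\sup_{0<\eta\le h}[s,\lambda]_\eta<\infty,\qquad\sigma_j(H):=\nu H+H\sup_{H\le H'\le h}\frac{w_j(B_{H'})}{H'}.$$

These weights meet the requirements of Lemma 1. Taking $\eta=\min\{4H,h\}$ gives $w_j(B_H)w_{j'}(B_H)\le8H\Phi$. Hence $w_j(B_{H'})w_{j'}(B_{H''})\le8\Phi\max\{H',H''\}$, and therefore

$$\sigma_j(H)\sigma_{j'}(H)\le CH(\Phi+g).$$

Let $\eta\in[0,h]$ and $H^*:=\max\{\eta,H\}$. The function $k_\eta*(H^{-1}1_{(0,H]})$, with no convolution if $\eta=0$, is at most $C/H^*$ and is supported in $B_{\min\{2H^*,h\}}$. So the $\eta$-bracket of one summand in (8) with $w_{j'}$ is at most

$$C\sigma_j(H^*)\sigma_{j'}(H^*)/H^*\le C(\Phi+g).$$

The bracket of two summands obeys the same bound, with $H^*$ the larger of their two scales. For $\gamma\le1$, inequality (9) thus yields $\Phi\le g+C\gamma(\Phi+g)$. We fix $\gamma$ with $C\gamma\le\frac12$, so that $\Phi\le3g$. Taking $\eta=\min\{2|I|,h\}$ gives $\Omega(w;I)\le4\Phi\le12g$ for all $I\subseteq[0,h]$.

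Next we label each $z$ with $|z|\le\Lambda$. Order $\mathcal F$ by increasing $|fz|$, and select every $f$ that is linearly independent of its predecessors. At most $d$ vectors are selected. Each $f\in\mathcal F$ is a combination, with coefficients bounded by $C$, of selected vectors that come no later than $f$. The label of $z$ consists of the ordering and, for each selected $f$, the sign of $fz$ and the integer

$$\lfloor\log(1+|fz|/\nu)/(c\gamma)\rfloor.$$

For small $c$, any two vectors with the same label satisfy (7). There are at most $C\log^d(2\Lambda^2/g)$ labels.

Split $[0,T]$ into $\lceil T/\tau\rceil$ equal parts. In each part, and for each label, take as break points the infimum and supremum of the times at which $z(t)$ has this label. The resulting closed intervals cover $[0,T]$. By the first part of the proof and continuity, all their subintervals have overlap at most $12g$. An interval without break points lies in one of them. ∎

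The second consequence is that the overlap decreases to the order of the gap on small scales.

**Proposition 2.** Let $w\ge0$ be a trajectory on $3I$, where $3|I|\le\tau$. For $0<\eta\le|I|$,

$$\frac1\eta\iint_{t,t'\in I,\ |t-t'|\le\eta}s(t)\cdot\lambda(t')\,\mathrm dt\,\mathrm dt'\le C\int_{3I}s\cdot\lambda\,\mathrm dt+C\sqrt{\eta/|I|}\;\Omega(w;3I).$$

*Proof.* The claim is trivial for $\eta>|I|/2$. Otherwise, take any $\omega_j>w_j(3I)/|I|$. By the Hardy–Littlewood maximal inequality, each outer third of $3I$ contains a point at which, for every $j$, the maximal function of $w_j1_{3I}$ is at most $C\omega_j$. Apply Lemma 1 between these two points, with $\gamma=1$, $\nu=0$ and $\sigma_j(H)=C\omega_jH$.

Write $|t|$ for the distance to $0$ on the circle. Then (8) gives

$$|k_{2\eta}*v_j-v_j|\le C\omega_j\min\{1,\eta/|t|\}.$$

Summing over dyadic ranges of $|t|$, we also have

$$\int\min\{1,\eta/|t|\}\,(w_{j'}+|v_{j'}|)\,\mathrm dt\le C\omega_{j'}\,\eta\log(2|I|/\eta)\le C\omega_{j'}\sqrt{\eta|I|}.$$

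Hence (9) implies $[s,\lambda]_{2\eta}\le[s,\lambda]_0+C\sqrt{\eta|I|}\sum_j\omega_j\omega_{j'}$. Finally, use $k_{2\eta}\ge1/(4\eta)$ on $[-\eta,\eta]$ and let $\omega_j\downarrow w_j(3I)/|I|$. ∎

## IV. The algorithm and its complexity

Put $\rho:=2^{-\lceil c_0L\rceil}$ and $K:=\rho^{-2}$, with a large constant $c_0$. Choose a power of two $g_0=2^{O(L)}$ with $g_0\ge\max\{1,\|q\|^2\}$. By (P1), a feasible pair with gap at most $g_0$ satisfies $\|\lambda\|^2\le g_0+\|q\|\|\lambda\|$, and so $\|w\|\le C\sqrt{g_0}$. Hence some $\Lambda=2^{O(L)}$ bounds $g_0$, the norm in (P2), and $\sup|z|$, $\|\dot z\|$, $\|w\|$, $\|w\|_{L^1}$ for all such pairs. These pairs satisfy

$$\Omega(w;I)\le Cg_0,\qquad\Omega(w;I)\le\Gamma(w)+C\Lambda^2|I|.\tag{10}$$

The first bound is the Cauchy–Schwarz inequality. For the second, let the subscript $I$ denote the mean over $I$. Since $\mathsf D$ is positive semidefinite,

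$$\int_Is\cdot\lambda-\Omega(w;I)=\int_I(s-s_I)\cdot(\lambda-\lambda_I)\ge\int_I\mathsf C(z-z_I)\cdot(\lambda-\lambda_I)\ge-C\Lambda^2|I|.$$

Put $h_0:=T2^{-\lceil c_1L\rceil}$, with another large constant $c_1$. A *dyadic interval* is one obtained from $[0,T]$ by repeated bisection and having length at least $h_0$.

**Definition 2.** Let $Z\subset[0,T]$ be a finite set containing $0$ and $T$. Starting from $[0,T]$, keep bisecting every interval $J$ with $|J|>h_0$ for which $5|J|>\tau$ or $5J\cap Z\ne\emptyset$. The remaining intervals are the *cells* of the mesh $\mathcal M(Z)$. The first two and the last two are *end cells*, and all others are *inner cells*.

There are $O(T+|Z|\log(T/h_0))$ cells. End cells have length $h_0$, and inner cells satisfy $5J\subseteq[0,T]$.

Adjacent cells differ in length by at most a factor of two. Otherwise, the point of $Z$ that caused the bisection of the smaller cell's parent would also have caused that of the larger cell. Consequently, a cell within distance $k|J|$ of a cell $J$, where $k\ge1$, has length at most $2k|J|$.

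For $\mu>0$, the *central pair* of a mesh is the feasible pair $w^c$ with

$$s^c_i(t)\lambda^c_i(t)=\mu/|J|\qquad\text{for all }i,\text{ all cells }J\text{ and a.e. }t\in J.\tag{11}$$

To obtain it, minimise

$$\tfrac12\langle\lambda,M\lambda\rangle+\langle q,\lambda\rangle-\sum_{J,i}\frac\mu{|J|}\int_J\log\lambda_i\,\mathrm dt$$

over $\lambda\ge0$ in $L^2$. This functional is convex, lower semicontinuous and, by (P1), coercive. Varying the minimiser by bounded relative perturbations gives (11).

The central pair is used only in the analysis. We need to know that it can be smoothed when its overlaps are moderate.

**Proposition 3.** Let a mesh have at most $\bar N$ cells, and suppose that

$$(p+1)\bar N\mu\le g_0,\qquad\Lambda^4\sqrt{h_0}\le c\mu\tag{12}$$

for a sufficiently small $c$. Let $\Theta\ge1$ satisfy $\Omega(w^c;5J)\le\Theta\mu$ for all inner cells. Then there are a number $\theta=\theta(\Theta)\ge c\Theta^{-2}$ and a feasible pair $\tilde w$ such that, for all cells $J$ and all $j$:

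- **(a)** $\Gamma(\tilde w)\le C_*\bar N^2\mu$, with a constant $C_*\ge p+1$;
- **(b)** $\tilde w_j(J)\ge c\,w^c_j(J)$;
- **(c)** $\tilde w_j\ge c\mu\max\{\theta/w^c_{j'}(3J),\,1/\Lambda\}$ on $J$;
- **(d)** $|\partial^l\tilde\lambda|\le\Lambda(\theta h_0)^{-C}\big(C(l+1)^2/(\theta|J|)\big)^l$ on $J$ for all $l\ge0$.

The proof is in Appendix B.

The algorithm uses a threshold $\Theta_0$ and a resolution $\theta_1$, both specified in the proof below. Let $l_0:=\lceil c_2L\rceil$, with $c_2$ large. Divide each cell of $\mathcal M(Z)$ into $\lceil Cl_0^2/\theta_1\rceil$ equal pieces. Let $\mathcal V(Z)$ consist of the pairs $(q+M\lambda,\lambda)$ for which $\lambda$ is a polynomial of degree less than $l_0$ on each piece.

Put $J^+:=64J\cap[0,T]$. A *witness* for $J$ at level $g$ is a feasible pair with

$$\Gamma(w)\le g\qquad\text{and}\qquad s_i(J^+)\lambda_i(J^+)\ge\Theta_0\,g\,|J|\quad\text{for some }i.\tag{13}$$

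The algorithm reads as follows.

1. Set $Z\leftarrow\{0,T\}$ and $g\leftarrow g_0$.
2. For each cell $J$ of $\mathcal M(Z)$ with $|J|>h_0$, search $\mathcal V(Z)$ for a witness at level $g$.
3. If a witness is found, add the midpoint of its cell to $Z$ and go to step 2.
4. If $g>\rho$, set $g\leftarrow g/2$ and go to step 2.
5. Return a feasible pair in $\mathcal V(Z)$ with gap at most $\rho$.

We now state the main result.

**Theorem 1.** For every plant satisfying Assumption A1 there is an algorithm that, given an instance of size $L$, performs at most $CL^{c'n}$ bit operations, where $c'$ is an absolute constant. It either reports correctly that $V^b_T(x_0)=\infty$, or returns a piecewise polynomial control $u$ with rational knots and coefficients such that

$$(x(t),u(t))\in(b(t)+\varepsilon)\mathcal E\quad\forall t\in[0,T],\qquad J_T(x_0,u)\le V_T^b(x_0)+\varepsilon.$$

*Proof.* **The number of refinements.** By Proposition 1, a feasible pair with gap at most $g\in[\rho,g_0]$ has $O(L^{d+1})$ break points. A given point lies in $J^+$ for $O(L)$ dyadic intervals $J$. So at most $P=O(L^{d+2})$ dyadic intervals satisfy $\Omega(w;J^+)>12g$, where $P$ does not depend on $w$ or $g$. Set $\Theta_0:=1000(P+1)^2$.

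Suppose that $P+1$ distinct dyadic intervals had witnesses at the same level $g$. The average $w$ of these witnesses is feasible and has gap at most $g$, by convexity. By nonnegativity, all $P+1$ intervals satisfy

$$\Omega(w;J^+)\ge\frac{\Theta_0\,g}{64(P+1)^2}>12g,$$

which is impossible. An interval whose midpoint has been added to $Z$ is never a cell again. Hence step 3 adds at most $P$ points per level.

There are $O(L)$ levels, so every mesh has at most $\bar N=O(L^{d+4})$ cells. At level $g$ we use

$$\mu:=g/(4C_*\bar N^2).$$

The bound $\bar N$ depends only polynomially on $c_1$. We can therefore fix $c_1$ so that (12) holds at all levels.

**The searches.** Represent $\lambda$ by its coefficients after rescaling each piece to $[0,1]$, and confine them to a sufficiently large box of radius $2^{O(L)}$. For each $i$ and each integer $|k|\le CL$, consider the convex inequalities

$$w\ge0\text{ on }[0,T],\qquad\Gamma(w)\le g,\qquad s_i(J^+)\ge2^k,\qquad\lambda_i(J^+)\ge2^{-k}\Theta_0g|J|.$$

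In step 5, the last two are omitted. All these inequalities have Lipschitz constants $2^{O(L)}$ on the box.

Taylor expansion of (4) and the bound (P2) allow us to compute, in polynomial time, piecewise polynomial approximations of $s$ and $u$ to any prescribed number of bits. These approximations are affine in the coefficients. A univariate polynomial can be minimised over an interval to a prescribed number of bits in polynomial time. This gives a weak separation oracle.

For a closed convex set in a known ball, given by such an oracle, the ellipsoid method finds in polynomial time either a point accepted by the oracle or an enclosing ellipsoid of prescribed small volume [20, Thm. 3.2.1]. Fix a margin $2^{-CL}$ with $C$ large. Apply the method to the set on which the inequalities hold with half this margin, and accept only points that satisfy the original inequalities. If some point has the full margin, this set contains a ball of radius $2^{-O(L)}$. Hence every output is a true solution, and one is found whenever a solution with the full margin exists.

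**The invariant.** We shall define $\Theta_1$ so that the following holds throughout level $g$:

$$\Omega(w;5J)\le\Theta_1g\quad\text{for all inner cells }J\text{ and all feasible pairs with }\Gamma(w)\le g.\tag{14}$$

This statement concerns all feasible pairs, including those outside $\mathcal V(Z)$. At level $g_0$ it follows from (10). We set $\theta_1:=\theta(\Theta_1g/\mu)$, which does not depend on $g$.

Assume (14). The central pair of the current mesh has gap at most $g$. So Proposition 3 applies with $\Theta=\Theta_1g/\mu$ and gives $\tilde w$ with gap at most $g/4$. Replace $\tilde\lambda$ by its Taylor polynomial on each piece. By (d), the uniform error is at most $\Lambda(\theta_1h_0)^{-C}2^{-l_0}$, and the coefficients are bounded by $2^{O(L)}$. For large $c_2$, (P2) and (c) show that the resulting pair $w^*\in\mathcal V(Z)$ satisfies

$$w^*\ge\tilde w/2\ge2^{-O(L)}\mathbf 1,\qquad\Gamma(w^*)\le g/2.$$

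In particular, step 5 succeeds if (14) holds at the last level.

Now suppose that step 2 finds no witness. Then

$$s_i^*(J^+)\lambda_i^*(J^+)\le8\Theta_0g|J|$$

for all $i$ and all cells with $|J|>h_0$. Otherwise $w^*$ would satisfy one of the convex systems with margin. For cells of length $h_0$, the same bound follows from (10) and (12). All cells meeting $21J$ lie in $J^+$, so (b) gives

$$s^c(21J)\cdot\lambda^c(21J)\le C\Theta_0\,g\,|J|\qquad\text{for all cells }J.\tag{15}$$

The bound (15) does not involve $\Theta_1$. We may thus apply Proposition 3 a second time, with $\theta_0:=\theta(C\Theta_0g/\mu)$. Insert the resulting pair into (5) and use (c). For every feasible pair $w$ with gap at most $g$ and every cell $J$, this yields

$$w_j(J)\le\frac{Cg}{\theta_0\mu}\,w_j^c(3J).$$

If a cell $J_1$ meets $5J$, then $3J_1\subseteq21J$. Summing over these cells and using (15), we obtain for every inner cell

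$$\Omega(w;5J)\le C\bar N^2\Big(\frac g{\theta_0\mu}\Big)^2\Theta_0\,g.$$

This bound passes to every dyadic interval $J'\subseteq J$, with a larger constant $C$. If $|J'|\ge|J|/16$, use $5J'\subseteq5J$. Otherwise $5J'\subseteq\frac53J$, and we use Proposition 2 with $I=\frac53J$ and $\eta=5|J'|$. Every inner cell of a later mesh is such an interval $J'$. Hence (14) holds throughout level $g/2$ if we define

$$\Theta_1:=C\bar N^2\Big(\frac g{\theta_0\mu}\Big)^2\Theta_0$$

with $C$ large. Since $g/\mu=4C_*\bar N^2$, the parameters are determined without circularity, in the order $P,\Theta_0,\bar N,\theta_0,\Theta_1,\theta_1$. The number and dimension of the convex problems are at most a constant times an absolute power of $L^{d+4}$. This gives the stated complexity.

**The output.** Let $(u,y)$ belong to the pair returned in step 5. Let $\bar\ell$ be a rational bound for $\ell$ on $2\mathcal E$. If $V_T^b(x_0)$ is finite, it is at most $\bar\ell T$. Evaluating the left-hand side of (6) approximately, we certify either that it exceeds $\bar\ell T+1$ or that it is at most $\bar\ell T+3$. In the first case we report infeasibility.

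In the second case, $\|x\|+\|u\|\le C\sqrt T$ and $\int_0^Ty\le CT\rho^2$. Also $y\ge0$ and $(x,u)\in(b+y)\mathcal E$. Let $(\bar x,\bar u)(t)$ be the mean of $(x,u)$ over $[t',t'+\rho]$, where $t':=\min\{t,T-\rho\}$. Convexity and Jensen's inequality give

$$(\bar x,\bar u)(t)\in(b(t)+CT\rho)\mathcal E,\qquad\int_0^T\ell(\bar x,\bar u)\,\mathrm dt\le J_T(x_0,u)+C\rho.$$

By the Cauchy–Schwarz inequality, $|\bar x-x|$ and $|\int_0^t(\bar u-u)|$ are at most $C\sqrt{T\rho}$. So the state generated by $\bar u$ from $x_0$ is within $e^{CT}\sqrt\rho$ of $\bar x$.

Before taking the means, replace $u$ by a rational piecewise polynomial within uniform distance $\rho$. Then $\bar u$ is a rational piecewise polynomial as well. By (6), both its constraint violation and its excess cost are at most $e^{CT}\sqrt\rho$. This is at most $\varepsilon$ for large $c_0$. ∎

*Remark 1.* The constants of the plant are built into the algorithm. Theorem 1 gives no polynomial bound when the plant is part of the input. The bound is, however, uniform in the position of $x_0$, which may lie on the boundary of $\mathcal A_T$. No multiplier for the hard-constrained problem is required.

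## V. Recursive feasibility and asymptotic stability

We now also impose Assumption A2. To use Theorem 1, we need a horizon that is logarithmic in $1/\varepsilon$. The next proposition iterates the convex combination used in [16], [2] and [1]. Its discrete-time counterpart is the known exponential convergence of backward reachable sets [14], [15].

**Proposition 4.** Let A1 and A2 hold. If $\varepsilon\in(0,\frac12]$, $T\ge C\log(1/\varepsilon)$ and $x_0\in(1-\varepsilon)\mathcal A_T$, then $x_0\in\mathcal A$ and $V_\infty(x_0)\le C\log(1/\varepsilon)$.

*Proof.* The sets $\mathcal A_t$ are convex and contain $\mathcal A$, which is a neighbourhood of the origin. Fix a stabilising linear feedback. There are $k\ge2$ and $t_0>0$ such that its closed-loop pair from any point of $X$ stays in $k\mathcal E$ and has its state in $\frac12\mathcal A$ at time $t_0$.

Consider a state $(1-\alpha)x$ with $x\in\mathcal A_t$, $t\ge t_0$ and $1-\alpha>1/k$. Add $1-\alpha-\alpha/k$ times an admissible pair from $x$ to $\alpha/k$ times the feedback pair from $x$. The sum is admissible. At time $t_0$ its state lies in

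$$\big(1-\alpha-\alpha/(2k)\big)\mathcal A_{t-t_0}.$$

Each round thus multiplies $\alpha$ by $1+1/(2k)$ at bounded cost. Starting from $\alpha=\varepsilon$, we reach $1-\alpha\le1/k$ after $O(\log(1/\varepsilon))$ rounds. From then on the feedback is admissible and has bounded cost. ∎

**Corollary 1.** For every plant satisfying A1 and A2 there is an algorithm that, given rational $x_0$ and $\varepsilon\in(0,\frac12]$, correctly asserts either $x_0\notin\mathcal A$ or $x_0\in(1+\varepsilon)\mathcal A$. Its running time is polynomial in the input length and $\log(1/\varepsilon)$.

*Proof.* If $x_0\notin X$, assert $x_0\notin\mathcal A$. Otherwise apply Theorem 1 with $b\equiv1$, tolerance $\varepsilon/4$ and $T=\lceil C\log(4/\varepsilon)\rceil$. A report of infeasibility implies $x_0\notin\mathcal A$. If a control is returned, then $x_0\in(1+\varepsilon/4)\mathcal A_T$. Proposition 4 then gives $x_0\in\frac{1+\varepsilon/4}{1-\varepsilon/4}\mathcal A\subseteq(1+\varepsilon)\mathcal A$. ∎

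Next, fix a rational time shift $\delta>0$. There are $r,\gamma_0,c_\delta>0$ with the following two properties.

- For $|x|\le r$ and any horizon, finite or infinite, the unconstrained optimal pair from $x$ stays in $\frac12\mathcal E$ and costs at most $\gamma_0|x|^2$. This holds because the Riccati gains are uniformly bounded and the cost bounds the $L^2$ norms of $x$ and $\dot x$.
- From any $x$, every control costs at least $c_\delta|x|^2$ on $[0,\delta]$.

Let $\varepsilon\le\frac12$ be a power of two. With a large constant $c_3$, put

$$N:=\lceil c_3\log(1/\varepsilon)\rceil,\quad T:=N\delta,\quad\kappa:=\frac\varepsilon{2(T+\delta)},\quad b(t):=1-\kappa(\delta+t).$$

Tightening the constraints along the horizon is a standard device from robust MPC, cp. [21]. Here it absorbs the numerical error. With $\varepsilon':=c\kappa\delta$ for a small rational $c$, one MPC step is as follows.

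1. Measure the state $\hat x$. If $\hat x=0$, apply $u=0$. Otherwise choose an integer $k\ge0$ such that $|2^k\hat x|\ge r/4$, and such that $|2^k\hat x|\le r$ unless $k=0$.
2. Round $2^k\hat x$ with error at most $e^{-CT}\varepsilon'$. Call the algorithm of Theorem 1 with this state, the bound $b+\varepsilon'$ and the tolerance $\varepsilon'$.
3. Multiply the returned control by $2^{-k}$ and apply it on $[0,\delta)$.

**Theorem 2.** Let A1 and A2 hold. For every initial state in $(1-\varepsilon)\mathcal A$, this scheme is recursively feasible and the closed loop satisfies (1) at all times. The origin is exponentially stable, with a domain of attraction containing $(1-\varepsilon)\mathcal A$. Apart from rescaling by a power of two, each step takes at most $C\log^{c'n}(1/\varepsilon)$ bit operations.

*Proof.* The instances in step 2 have size $O(\log(1/\varepsilon))$, which proves the last claim.

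Write $V:=V_T^b$. We have $b\ge1-\varepsilon/2$ and $1-\varepsilon\le(1-\varepsilon/2)^2$. Scaling the controls of Proposition 4 therefore gives

$$(1-\varepsilon)\mathcal A\subseteq\mathcal X:=\{x:V(x)\le C\log(1/\varepsilon)\},$$

where $C$ does not depend on $c_3$. On the ball of radius $r$, $V$ is a quadratic form bounded by $\gamma_0|x|^2$. Hence $V(x)\le C\log(1/\varepsilon)|x|^2$ on $\mathcal X$.

Let $\hat x\in\mathcal X$. Rounding changes the constraint values and the costs of the controls concerned by at most $\varepsilon'$. So the instance in step 2 is feasible. Rounding and the solver tolerance together cause errors of at most $3\varepsilon'$. For small $c$, the rescaled control, applied from $\hat x$, thus satisfies

$$(x(t),u(t))\in(b(t)+\kappa\delta)\mathcal E\subseteq\mathcal E,\qquad J_T(\hat x,u)\le V(\hat x)+\tfrac14c_\delta|\hat x|^2.\tag{16}$$

We now use an averaging argument as in [3]. Some $i\in\{1,\dots,N-1\}$ satisfies

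$$c_\delta|x(i\delta)|^2\le\frac{J_T(\hat x,u)}{N-1}\le\frac{C\log(1/\varepsilon)}{N-1}|\hat x|^2.$$

Since $X$ is bounded, a large $c_3$ gives $|x(i\delta)|\le r$ and $\gamma_0|x(i\delta)|^2\le\frac14c_\delta|\hat x|^2$.

From $x(\delta)$, follow the shifted control up to $x(i\delta)$ and then the unconstrained infinite-horizon regulator. This control satisfies (2), because $b(t+\delta)+\kappa\delta=b(t)\ge\frac12$. Together with (16), this yields

$$V(x(\delta))\le V(\hat x)-\frac12\int_0^\delta\ell(x,u)\,\mathrm dt.\tag{17}$$

So $x(\delta)\in\mathcal X$, and recursive feasibility follows by induction. On $\mathcal X$ we have $c_\delta|x|^2\le V(x)\le C\log(1/\varepsilon)|x|^2$, so (17) gives geometric decay at the sampling instants. Between them, $|x(t)|^2\le C(|\hat x|^2+\int_0^\delta\ell)\le CV(\hat x)$. ∎

## VI. Example

We show that the input parametrisation has to depend on the state. Consider

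$$\dot x_1=x_1+u,\qquad\dot x_2=2x_2+u,\qquad|u|,|x_1|,|x_2|\le1.$$

Let $\mathcal W\subset L^1(0,1)$ be a linear space. Suppose that every $x_0\in(1-\varepsilon)\mathcal A$ has an admissible control on $[0,\infty)$ whose restriction to $(0,1)$ lies in $\mathcal W$. We claim that

$$\dim\mathcal W\ge\frac1{12\sqrt\varepsilon}-1.$$

For $a\in[0,1]$, let $u_a(t):=\operatorname{sign}(t-a)$ and $x^a_k:=-\int_0^\infty e^{-kt}u_a\,\mathrm dt$ for $k=1,2$. The control $u_a$ is admissible from $x^a$, so $x^a\in\mathcal A$.

Any control that keeps the state bounded satisfies $x_k(0)=-\int_0^\infty e^{-kt}u\,\mathrm dt$. The function $\phi(t):=e^{-a-t}-e^{-2t}$ has the sign of $u_a$. Hence every admissible $u$ from $(1-\varepsilon)x^a$ satisfies

$$\int_0^\infty|\phi|\,|u-u_a|\,\mathrm dt=\varepsilon\int_0^\infty|\phi|\,\mathrm dt\le\varepsilon.$$

On $[0,1]$ we have $|\phi(t)|\ge e^{-2}|t-a|$. Splitting the integral at $|t-a|=\sqrt\varepsilon$ gives $\|u-u_a\|_{L^1(0,1)}\le12\sqrt\varepsilon$.

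Divide $[0,1]$ into $k<1/(12\sqrt\varepsilon)$ equal intervals. The indicator function of each is half the difference of two functions $u_a$, so it is within $12\sqrt\varepsilon$ of an element of $\mathcal W$. The integrals of these $k$ elements over the $k$ intervals form a strictly diagonally dominant matrix. The elements are therefore linearly independent, which proves the claim.

The bound applies to zero-order hold, move blocking and any fixed family of basis functions, whatever the cost, horizon or terminal conditions.

## VII. Conclusion

For a fixed linear plant with polytopic constraints and positive definite quadratic cost, we showed that the continuous-time OCP can be solved in time polynomial in the horizon, the input length and the number of digits required. For stabilisable plants, this gives polylogarithmic bounds for approximate membership in the viability kernel and for MPC without terminal conditions on $(1-\varepsilon)\mathcal A$. The proofs use time invariance and the finite number of facets of $\mathcal E$. Curved constraints, nonlinear dynamics and a version with moderate exponents are left open.

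## Appendix

### A. Proof of Lemma 1

**Polynomial matrices.** Put

$$\chi(\zeta):=\det(\zeta I-\mathsf A),\quad\mathsf P(\zeta):=\mathsf C\operatorname{adj}(\zeta I-\mathsf A),\quad\mathsf R:=[\,\chi I,\ -\chi\mathsf D-\mathsf P\mathsf B\,].$$

Every trajectory satisfies $\mathsf R(\partial)w=0$. With $\delta_t$ the Dirac mass at $t$, its truncation satisfies

$$\mathsf R(\partial)(w1_{[0,h]})=\mathsf P(\partial)\big(z(0)\delta_0-z(h)\delta_h\big).\tag{18}$$

A set $S$ of $p+1$ column indices is a *basis* if $\det\mathsf R_S\not\equiv0$. Let $d_S$ be the degree of this determinant. For $j\in S$, denote the rows of $\operatorname{adj}(\mathsf R_S)\mathsf R$ and $\operatorname{adj}(\mathsf R_S)\mathsf P$ belonging to $j$ by $(r_i)_i$ and $\sum_kf_{S,j,k}\zeta^k$. We define $\mathcal F$ as the set of all $f_{S,j,k}$.

By Cramer's rule, a nonzero $r_i$ equals $\pm\det\mathsf R_{(S\setminus\{j\})\cup\{i\}}$. Given $H>0$ and positive weights $\sigma_j$, call $S$ *dominant* if it maximises $H^{-d_S}\prod_{j\in S}\sigma_j$. A dominant basis satisfies

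$$\sigma_iH^{-\deg r_i}\le\sigma_jH^{-d_S}\qquad\text{whenever }j\in S,\ r_i\not\equiv0.\tag{19}$$

Let $\mathsf m:=\chi\prod_S\det\mathsf R_S$, with degree $n_0\ge1$. Let $\mathsf Q_S$ have the rows of $\mathsf m\mathsf R_S^{-1}$ in the positions $S$ and zero rows elsewhere. This matrix is polynomial, is divisible by $\chi$, and satisfies $\mathsf R\mathsf Q_S=\mathsf mI$. Choose $\tau\le1$ such that, for real $|\xi|\ge2\pi/\tau$, we have $\mathsf m(\mathrm i\xi)\ne0$ and $|\det\mathsf R_S(\mathrm i\xi)|\ge c|\xi|^{d_S}$ for all bases.

**Kernels.** Fix an even function $\vartheta:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. We take it of Gevrey class two, that is, $|\partial^l\vartheta|\le C^{l+1}(l!)^2$. Let $Y$ be the fundamental solution of $\mathsf m(\partial)$ that vanishes for $t<0$. For $H\le1$, put

$$Y_H:=\vartheta(\cdot/H)Y,\qquad\varphi_H:=\delta_0-\mathsf m(\partial)Y_H,\qquad Y_0:=0.$$

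For $t>0$, $Y$ is an exponential polynomial with a zero of order $n_0-1$ at the origin. Hence $\varphi_H$ is smooth and supported in $[H/2,H]$, and for each fixed $l$,

$$|\partial^lY_H|\le C_lH^{n_0-1-l}\ \text{ on }t>0,\qquad|\partial^l\varphi_H|\le C_lH^{-1-l}.\tag{20}$$

**Choice of bases.** Let $\Delta:=z(0)-z(h)$. Multiply (18) by a row of $\operatorname{adj}\mathsf R_S$. Test the result with $t^k\vartheta(t/H)$ and with its translate to $h$. For every basis and every $H\le h$, this gives

$$|f_{S,j,k}z(0)|+|f_{S,j,k}z(h)|\le C\max_{i:\,r_i\not\equiv0}\sigma_i(H)H^{k-\deg r_i}.$$

If $k\ge\max_i\deg r_i$, letting $H\to0$ shows that the left-hand side vanishes. Otherwise the maximum on the right is at least $\nu$. In both cases (7) bounds $|f_{S,j,k}\Delta|$ by $C\gamma$ times this maximum. By (19), a basis that is dominant for $H$ and the weights $\sigma_j(H)$ therefore satisfies

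$$|f_{S,j,k}\Delta|\,H^{d_S-k}\le C_1\gamma\,\sigma_j(H)\qquad\text{for all }j\in S\text{ and all }k,\tag{21}$$

with a fixed constant $C_1$.

For each integer $l$, the function $H^l/\sigma_j(H)$ is continuous and monotone. So, for a fixed basis, the set of $H$ satisfying (21) is a relatively closed subinterval of $(0,h]$. These finitely many intervals cover $(0,h]$. Hence there are $0=H_0<H_1<\dots<H_{\bar a}=h$ with $\bar a\le C$, and bases $S_a$, such that (21) holds for $S_a$ on $[H_{a-1},H_a]\setminus\{0\}$.

**The correction.** Put

$$v^0:=\sum_{a=1}^{\bar a}(\mathsf Q_{S_a}\mathsf P)(\partial)\,(Y_{H_a}-Y_{H_{a-1}})\Delta.$$

The terms with $a\ge2$ are smooth. For $a=1$, letting $H\to0$ in (21) gives $f_{S_1,j,k}\Delta=0$ for $k\ge d_{S_1}$. That term thus contains at most $n_0-1$ derivatives of $Y_{H_1}$ and has no singular part at zero.

By (20) and (21), $v^0$ is a function on $(0,h)$ that obeys (8). The sum telescopes under $\mathsf R(\partial)$:

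$$\mathsf R(\partial)v^0=\mathsf P(\partial)(\delta_0-\varphi_h)\Delta.$$

Write $\hat w(\xi):=\int_0^hwe^{-\mathrm i\xi t}\,\mathrm dt$ for $\xi\in\frac{2\pi}h\mathbb Z$. Let $v^1$ be the periodic function with zero mean and

$$\hat v^1(\xi)=\hat\varphi_h(\xi)\,\mathsf m(\mathrm i\xi)^{-1}(\mathsf Q_{S_{\bar a}}\mathsf P)(\mathrm i\xi)\Delta\qquad(\xi\ne0).$$

By (21) at $H=h$, we have $|\hat v^1_j(\xi)|\le C\gamma\sigma_j(h)|h\xi|^C|\hat\varphi_h(\xi)|$. By (20), $\hat\varphi_h$ decays faster than any power of $|h\xi|$. Therefore $|v_j^1|+h|\dot v_j^1|\le C\gamma\sigma_j(h)/h$, and $v:=v^0+v^1$ obeys (8).

By (18), $\mathsf R(\mathrm i\xi)(\hat w-\hat v)(\xi)=0$ for every nonzero $\xi\in\frac{2\pi}h\mathbb Z$. Since $\chi(\mathrm i\xi)\ne0$, (P4) shows that each of these frequencies contributes a nonnegative term to Parseval's formula for $[\tilde s,\tilde\lambda]_0$. In $[\tilde s,\tilde\lambda]_\eta$ these terms are multiplied by numbers in $[0,1]$, and the term $\xi=0$ is unchanged. This proves (9). ∎

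### B. Proof of Proposition 3

Write $w:=w^c$. Let $\theta$ be the largest power of two below $c\Theta^{-2}$, with $c$ small. By (P3) and (11), $|\lambda|^2\le C\Lambda|\lambda|+(p+1)\mu/|J|$ on each cell $J$. Using (11) once more, we get

$$|w|\le C\big(\Lambda+\sqrt{\mu/|J|}\big),\qquad w_j\ge\frac{c\mu/|J|}{\Lambda+\sqrt{\mu/|J|}}\ge\frac{c\mu}\Lambda.\tag{22}$$

We mollify $w$ at a scale proportional to the local cell length. Convolution preserves (4), so the main task is to change the scale while keeping both (4) and positivity.

**Nearly positive kernels.** Let $\beta_\eta$ be the multiple of $\vartheta(\cdot/\eta)$ with integral one, and put

$$\mathcal K_h:=\beta_\eta+\varphi_h*(\delta_0-\beta_\eta),\qquad\eta:=\theta h.$$

This kernel has integral one. Since $\beta_\eta$ is even, (20) gives $|\mathcal K_h-\beta_\eta|\le C\theta^2/h$. With $H$ running through $\eta,2\eta,\dots,h$,

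$$\mathcal K_h=\varphi_\eta+\mathsf m(\partial)\Big[\beta_\eta*Y_\eta+\sum_{H>\eta}(Y_{H/2}-Y_H)*(\delta_0-\beta_\eta)\Big].$$

Subtract the same formula for $h/2$, and use $\varphi_\eta-\varphi_{\eta/2}=\mathsf m(\partial)(Y_{\eta/2}-Y_\eta)$. We obtain

$$\mathcal K_h-\mathcal K_{h/2}=\mathsf m(\partial)\sum_H\Psi_H,\qquad|\partial^l\Psi_H|\le C_l(\eta/H)^2H^{n_0-1-l},\tag{23}$$

where $\Psi_H$ is smooth and supported in $[-2H,2H]$.

**Cutting off trajectories.** For a basis $S$, put $\mathsf N_S:=\mathsf mI-\mathsf Q_S\mathsf R$. For any smooth $v$, the function $v^\flat:=(\mathsf N_S/\chi)(\partial)v$ solves $\mathsf R(\partial)v^\flat=0$. Hence $\mathsf N_S(\partial)v=\chi(\partial)v^\flat$ is a trajectory. Its state is $\operatorname{adj}(\partial I-\mathsf A)\mathsf B$ applied to the multiplier part of $v^\flat$.

Where $v$ vanishes, this trajectory and its state vanish. Where $v$ is itself a trajectory with state $z_v$, they equal $\mathsf m(\partial)v$ and $\mathsf m(\partial)z_v$.

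**Construction on an inner cell.** Let $J$ be an inner cell and put $h^+:=|J|/8$. Let $h^-$ be the same quantity for the preceding inner cell, with $h^-:=h^+$ for the first one. Put

$$h:=\max\{h^-,h^+\}\le|J|/4,\qquad\eta:=\theta h,\qquad\omega_j:=w_j(3J)/|J|.$$

The difference $\mathcal K_{h^+}-\mathcal K_{h^-}$ has the form (23), possibly with the opposite sign or with all $\Psi_H=0$. By hypothesis, $\omega_j\omega_{j'}\le5\Theta\mu/|J|$.

By the maximal inequality, the middle half of $J$ contains a set $J_0$ of measure at least $|J|/4$ such that

$$w_j([t_0-H,t_0+H]\cap3J)\le CH\omega_j\qquad\text{for all }t_0\in J_0,\ H>0\text{ and }j.$$

Let $S(H)$ be dominant for $H$ and the weights $\omega_j$. For $t_0\in J_0$, define on $J$

$$w^{t_0}:=\mathcal K_{h^-}*w+\sum_H\mathsf N_{S(H)}(\partial)\big[(\beta_H*1_{[t_0,\infty)})\,(\Psi_H*w)\big].$$

This is a trajectory. Its state equals $\mathcal K_{h^-}*z$ at the left end of $J$ and $\mathcal K_{h^+}*z$ at the right end. The same holds for its mean $w^\sharp$ over $t_0\in J_0$. The pieces $w^\sharp$ therefore join to one trajectory on the union of the inner cells.

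**Positivity.** The $H$-th summand in $w^{t_0}$ equals $1_{[t_0,\infty)}\mathsf m(\partial)\Psi_H*w$ outside $[t_0-H,t_0+H]$. On that interval, (23) and the choice of $J_0$ bound the $l$-th derivative of the $i$-th component of the square bracket by $C_l(\eta/H)^2H^{n_0-l}\omega_i$.

The nonzero entries of $\mathsf N_S$ are $\mathsf m$ in the positions $(j,j)$ with $j\notin S$, and $-\mathsf mr_i/\det\mathsf R_S$ in the positions $(j,i)$ with $j\in S$, $i\notin S$. So by (19), the $j$-th component of the summand differs from that of $1_{[t_0,\infty)}\mathsf m(\partial)\Psi_H*w$ by at most $C(\eta/H)^2\omega_j$.

Let $\alpha(t)$ be the fraction of $J_0$ to the left of $t$, and put

$$\bar w:=(1-\alpha)\,\beta_{\theta h^-}*w+\alpha\,\beta_{\theta h^+}*w.$$

At most a fraction $8H/|J|$ of $J_0$ lies within distance $H$ of a given $t$. Averaging over $t_0$ thus gives

$$|w^\sharp_j-\bar w_j|(t)\le C\theta^2\omega_j+C\sum_{H\ge\operatorname{dist}(t,J_0)}\Big(\frac\eta H\Big)^2\frac H{|J|}\,\omega_j.$$

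We compare this with lower bounds for $\bar w_j$. On $3J$ we have $w_jw_{j'}\ge\mu/(2|J|)$. By the Cauchy–Schwarz inequality, either of the two kernels $\beta$ in $\bar w$ satisfies $(\beta*w_j)(\beta*w_{j'})\ge\mu/(2|J|)$ on $J$. Moreover, $\beta*w_{j'}\le C\omega_{j'}/\theta$ on $J$, and $\beta*w_{j'}\le C(H/\eta)\omega_{j'}$ within distance $H\ge\eta$ of $J_0$. Therefore

$$\bar w_j\ge\frac{c\theta\mu}{w_{j'}(3J)}\ge\frac{c\theta\omega_j}\Theta\ \text{ on }J,\qquad\bar w_j(t)\ge\frac{c\eta\,\omega_j}{H\Theta}\ \text{ if }\operatorname{dist}(t,J_0)\le H.\tag{24}$$

Each error term is thus at most $C\theta\Theta\bar w_j$, and there are $O(\log(1/\theta))$ of them. By the choice of $\theta$,

$$|w_j^\sharp-\bar w_j|\le\tfrac14\bar w_j.$$

**End cells and boundary data.** Put $a:=\sqrt{\mu/h_0}$. By (12), $a/\Lambda$ exceeds any prescribed constant. So (22) shows that all components of $w$ lie between $ca$ and $Ca$ on the end cells.

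Define $\tilde\lambda:=a\lambda^\circ$ on the end cells and $\tilde\lambda:=\lambda^\sharp$ elsewhere, and let $\tilde s:=q+M\tilde\lambda$. Continue the state of $w^\sharp$ through the end cells with the input $\tilde\lambda$. Since $\|\dot z\|\le\Lambda$, its values at $0$ and $T$ are within $C\Lambda\sqrt{h_0}$ of $z(0)$ and $z(T)$. By (P2), it is uniformly within $C\Lambda^2\sqrt{h_0}$ of the state of $\tilde w=(\tilde s,\tilde\lambda)$.

By (12) and (22), this error is negligible compared with $\bar w_j\ge c\mu/\Lambda$. Using (P3) on the end cells, we conclude that

$$\tfrac12\bar w\le\tilde w\le2\bar w\ \text{ on inner cells},\qquad\tfrac12a\le\tilde w_j\le Ca\ \text{ on end cells}.$$

In particular, $\tilde w$ is feasible.

**Properties (a)–(d).** On the end cells, (b)–(d) follow directly from the bounds just obtained, and these cells contribute at most $Ca^2h_0=C\mu$ to the gap. Now let $J$ be an inner cell.

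For (a), Proposition 2 with $I=\frac53J$ and width $2\eta$ gives

$$\int_J\bar s\cdot\bar\lambda\,\mathrm dt\le C\Gamma(w)+C\sqrt\theta\,\Theta\mu\le C\bar N\mu,$$

where $\bar w=(\bar s,\bar\lambda)$. It remains to sum over the cells.

For (b), both kernels in $\bar w$ are at least $c/\eta$ on $[-\eta/4,\eta/4]$. Hence $\bar w_j(J)\ge cw_j(J)$.

Property (c) follows from (22) and (24).

For (d), each $w^{t_0}$ is built from $O(\log(1/\theta))$ terms. Each term applies a differential operator of bounded order to the product of a cutoff and a convolution of $w$ with a kernel. These cutoffs and kernels are of Gevrey class two at scales between $c\theta|J|$ and $|J|$. Their Gevrey constants are uniform, apart from a prefactor bounded by a fixed power of $1/(\theta h_0)$. Leibniz' rule and $\|w\|_{L^1}\le\Lambda$ give (d) for each $t_0$, and hence for the mean. ∎
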